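\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc A short proof of the large and moderate deviations\\[0.2cm]
principles for kernel estimators\\[0.2cm] of the multivariate regression}

\vspace{0.8cm}
{\bf Abstract:}\ \parbox[t]{10cm}{\small
Mokkadem, Pelletier and Thiam proved pointwise large and moderate deviations theorems for the multivariate Nadaraya-Watson estimator and for its semi-recursive version. We deduce their four theorems from two short lemmas. The first gives exponential bounds for a quotient and rests on Markov's inequality. The second describes the Laplace transform of a single observation and rests on dominated convergence. No theorem of large deviations theory is quoted, the moderate deviations need no linearization of the estimator, and several of the original assumptions are dropped.}
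\end{center}

\vspace{0.5cm}
\noindent{\bf AMS Subj. Classification:} 62G08, 60F10\\
{\bf Key words and phrases:} Nadaraya-Watson estimator; Semi-recursive estimator; Large deviations; Moderate deviations

\section{Introduction}

Consider independent copies $(X_i,Y_i)$, $i\geq1$, of a random vector $(X,Y)$ of $\R^d\times\R^q$ with density $f$. Put $g(t)=\int f(t,y)dy$ and $m(t)=\int yf(t,y)dy$, so that $r=m/g$ is the regression function, and fix $x\in\R^d$. This note gives a simpler proof of the results of Mokkadem, Pelletier and Thiam \cite{MPT} on the deviations of kernel estimators of $r(x)$.

We use the standard terminology. A speed is a positive sequence $\nu_n\to\infty$. A rate function is a lower semicontinuous function $J$ with values in $[0,\infty]$, and it is good if the sets $\{J\leq\alpha\}$, $\alpha\in\R$, are compact. All the results below assert, for some random vectors $R_n$ of $\R^q$, that
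\begin{align}
\liminf_{n\to\infty}\nu_n^{-1}\log\PP[R_n\in U]&\geq-\inf_{U}J^*&&\text{for all open }U,\label{low}\\
\limsup_{n\to\infty}\nu_n^{-1}\log\PP[R_n\in V]&\leq-\inf_{V}J&&\text{for all closed }V.\label{up}
\end{align}
When $J^*=J$ is a rate function, this is a large deviations principle (LDP). An LDP for an estimation error multiplied by a sequence $v_n\to\infty$ is called a moderate deviations principle (MDP).

Given a kernel $K$ and bandwidths $h_n>0$, set
\begin{align*}
\big(m_n(x),g_n(x)\big)&=\frac1n\sum_{i=1}^n\frac{1}{h_n^d}K\Big(\frac{x-X_i}{h_n}\Big)(Y_i,1),\\
\big(\tilde m_n(x),\tilde g_n(x)\big)&=\frac1n\sum_{i=1}^n\frac{1}{h_i^d}K\Big(\frac{x-X_i}{h_i}\Big)(Y_i,1).
\end{align*}
The Nadaraya-Watson estimator is $r_n=m_n/g_n$ and the semi-recursive estimator is $\tilde r_n=\tilde m_n/\tilde g_n$. Each is set to zero when its denominator vanishes.

Large deviations for $r_n(x)$ in dimension one are due to Louani \cite{Lou} and Joutard \cite{Jou}, and moderate deviations in a model with independent noise to Worms \cite{Wor}. The main theorem of \cite{MPT}, which is Theorem \ref{t1} below, allows arbitrary $d$ and $q$ and kernels that change sign. The same paper proves an MDP, and the analogues of both results for $\tilde r_n(x)$. Its proofs compute four limits of Laplace transforms separately, each with its own remainder terms, and apply the G\"artner-Ellis theorem. For the MDP, the estimators are also linearized, and the linearization error is controlled by two earlier theorems on density estimators.

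We know of no other proof of these theorems. Related work follows a similar pattern. For functional covariates, Louani and Ould Maouloud \cite{LO} combine the G\"artner-Ellis theorem with the contraction principle. For a stochastic approximation estimator, Slaoui \cite{Sla} carries out one computation for each of the two scales. The delta method of Gao and Zhao \cite{GZ} is a general tool for the linearization step.

Our proof is shorter for three reasons.
\begin{enumerate}
\item Only the Laplace transform of one observation has to be studied. After integration in $y$, its integrand is dominated by a multiple of $|K|$, so the limit needs no truncation. The semi-recursive limit is an average of this one, and the two moderate deviations limits are read off the Hessian at the origin.
\item The bounds \eqref{low} and \eqref{up} for a quotient follow in less than a page from Markov's inequality.
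\item The rescaled error is itself a quotient:
\[
v_n\big(r_n(x)-r(x)\big)=\frac{v_n\big(m_n(x)-r(x)g_n(x)\big)}{g_n(x)}\qquad\text{if }g_n(x)\neq0.
\]
At the moderate speed, the rate function of this numerator and denominator is infinite unless the denominator equals $g(x)$. The lemma that gives the LDP therefore gives the MDP too. Linearization, exponential equivalence and the theorems on density estimators all disappear.
\end{enumerate}

Several ingredients are borrowed. The joint treatment of numerator and denominator, the functions $J$ and $J^*$, and the use of Condition (C) below come from \cite{MPT}. The two estimates in Lemma \ref{quot} are Chernoff's bound and Cram\'er's change of measure, which also underlie the G\"artner-Ellis theorem \cite[Section 2.3]{DZ}. The convex analysis in the usual proof of that theorem is replaced here by a small penalty, a standard device related to Ekeland's principle \cite{Eke}. The limit in Lemma \ref{one} is a variant of Bochner's lemma (see Parzen \cite{Par}). That second order regularity of the logarithmic Laplace transforms yields moderate deviations is an idea found in Wu \cite{Wu}.

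Section 2 contains the statements, with the theorems numbered as in the arXiv version of \cite{MPT}. They are proved in Section 3.

\section{Assumptions and Main Results}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\vec0$ for the origin of $\R^q$. With a function $\Lambda:\R^q\times\R\to\R$ vanishing at the origin we associate
\begin{equation}\label{rates}
\begin{gathered}
I(\zeta)=\sup_{w\in\R^{q+1}}\{\langle w,\zeta\rangle-\Lambda(w)\},\\
J^*(s)=\inf_{t\neq0}I(st,t),\qquad J(s)=\min\{J^*(s),I(\vec0,0)\},
\end{gathered}
\end{equation}
and the condition
\begin{description}
\item (C) $I(s,0)\geq I(\vec0,0)$ for all $s\in\R^q$.
\end{description}

\subsection{Deviations of the Nadaraya-Watson estimator}

Two assumptions are in force in all four theorems.
\begin{description}
\item (A1) $K$ is bounded and integrable on $\R^d$, with integral $1$.
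\item (A2) For each $u\in\R^q$, the function $M(t,u)=\int e^{\langle u,y\rangle}f(t,y)dy$ is bounded in $t$ and continuous at $t=x$.
\end{description}
For $(u,\theta)\in\R^q\times\R$, define
\[
\Psi(u,\theta)=\int_{\R^d}\int_{\R^q}\Big(e^{(\langle u,y\rangle+\theta)K(z)}-1\Big)f(x,y)\,dy\,dz .
\]
The next proposition applies to $\Lambda=\Psi$, and equally to the semi-recursive case.

\begin{prop}\label{p1}
Let $I$, $J^*$, $J$ be given by \eqref{rates}, and assume (C).
\begin{description}
\item (i) The set $\{J\leq\alpha\}$ is compact and equal to $\{J^*\leq\alpha\}$ if $\alpha<I(\vec0,0)$, and is $\R^q$ otherwise. In particular, $J$ is a rate function.
\item (ii) When $I(\vec0,0)=\infty$, $J$ is good and coincides with $J^*$.
\item (iii) In all cases, $J=J^*$ wherever $J^*$ is finite.
\end{description}
\end{prop}

\begin{theo}\label{t1}{\bf (Large deviations of $r_n(x)$)}\\
Take $\Lambda=\Psi$ in \eqref{rates}. Suppose (A1), (A2), (C), $h_n\to0$ and $nh_n^d\to\infty$. Then $R_n=r_n(x)$ satisfies \eqref{low} and \eqref{up} with $\nu_n=nh_n^d$.
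\end{theo}

The moderate deviations require three more assumptions.
\begin{description}
\item (A3) $g(x)>0$.
\item (A4) $v_n\to\infty$ and $nh_n^d/v_n^2\to\infty$.
\item (A5) For some integer $p\geq2$:\\
i) $\int\|z\|^p|K(z)|dz<\infty$, and the moments of $K$ of orders $1,\dots,p-1$ vanish;\\
ii) $v_nh_n^p\to0$;\\
iii) $m$ and $g$ have bounded differentials of order $p$ on $\R^d$.
\end{description}
Put $\kappa=\int K^2(z)dz$, and let $\Sigma_x$ be the covariance matrix of the probability density $f(x,\cdot)/g(x)$. This matrix is positive definite, since a density gives no mass to a hyperplane. Hence
\[
G(s)=\frac{g(x)}{2\kappa}\,s^T\Sigma_x^{-1}s
\]
is a good rate function.

\begin{theo}\label{t2}{\bf (Moderate deviations of $r_n(x)$)}\\
Under (A1)--(A5), $v_n(r_n(x)-r(x))$ obeys the LDP with speed $nh_n^d/v_n^2$ and rate function $G$.
\end{theo}

\subsection{Deviations of the semi-recursive estimator}

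Here the bandwidths are subject to the following condition.
\begin{description}
\item (H) $(h_n)$ is regularly varying with exponent $-a$, where $0<a<1/d$, and $\sup_n\max_{i\leq n}h_n/h_i<\infty$.
\end{description}
We shall use three standard consequences of regular variation \cite[Section 1.5]{BGT}. For $0<\sigma\leq1$ and $a\beta<1$,
\begin{equation}\label{rv}
h_n=n^{-a+o(1)},\qquad \frac{h_n}{h_{\lceil n\sigma\rceil}}\to\sigma^{a},\qquad
\frac1n\sum_{i=1}^nh_i^\beta\sim\frac{h_n^\beta}{1-a\beta}.
\end{equation}
For $\gamma\geq0$, set
\[
\Psi_\gamma(w)=\int_0^1\sigma^{-\gamma}\Psi(\sigma^\gamma w)\,d\sigma,
\]
so that $\Psi_0=\Psi$.

\begin{theo}\label{t3}{\bf (Large deviations of $\tilde r_n(x)$)}\\
Take $\Lambda=\Psi_{ad}$ in \eqref{rates}. Suppose (A1), (A2), (C) and (H). Then $R_n=\tilde r_n(x)$ satisfies \eqref{low} and \eqref{up} with $\nu_n=nh_n^d$.
\end{theo}

\begin{cor}\label{c1}
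Suppose that $g(x)>0$, that $K\geq0$, and that $\{K>0\}$ has infinite Lebesgue measure. Then (C) is automatic in Theorems \ref{t1} and \ref{t3}, and each of them gives an LDP with good rate function $J$.
\end{cor}

\begin{theo}\label{t4}{\bf (Moderate deviations of $\tilde r_n(x)$)}\\
Under (A1)--(A5) and (H), $v_n(\tilde r_n(x)-r(x))$ obeys the LDP with speed $nh_n^d/v_n^2$ and rate function $(1+ad)G$.
\end{theo}

\paragraph{Comments.}
The conclusions are those of \cite{MPT}, where $\Psi$ and $\Psi_{ad}$ are denoted by $\Psi_x$ and $\tilde\Psi_{a,x}$. The following hypotheses of that paper are not used:
\begin{itemize}
\item the convergence of $K$ to zero at infinity;
\item in Theorem \ref{t3}, the uniform continuity assumption (A'1) and the exact form $h_n=cn^{-a}$, which is a special case of (H);
\item in Theorems \ref{t2} and \ref{t4}, the separate continuity assumptions on the first two moments of $f(t,\cdot)$ and on the differentials of order $p$.
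\end{itemize}
The moments in (A5) i) include the mixed ones. In \cite{MPT} this condition is written by integrating in one coordinate at a time, which implies ours by Fubini's theorem.

\section{Proofs}

The four theorems rest on the following two lemmas.

\begin{lem}\label{quot}{\bf (Quotients)}\\
Let $T_n=(A_n,B_n)$ be random vectors of $\R^q\times\R$, and let $R_n$ be random vectors of $\R^q$ such that $R_n=A_n/B_n$ on $\{B_n\neq0\}$. Suppose that, for a speed $(\nu_n)$ and every $w\in\R^{q+1}$,
\begin{equation}\label{cum}
\Lambda_n(w):=\nu_n^{-1}\log\E\, e^{\nu_n\langle w,T_n\rangle}\longrightarrow\Lambda(w),
\end{equation}
where $\Lambda$ is finite and differentiable. Then, with the notation \eqref{rates}, the lower bound \eqref{low} holds. Under (C), so does the upper bound \eqref{up}.
\end{lem}

For $h\geq0$ and $w=(u,\theta)$, put
\[
F_h(w)=\int_{\R^d}\int_{\R^q}\Big(e^{(\langle u,y\rangle+\theta)K(z)}-1\Big)f(x-hz,y)\,dy\,dz .
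\]
Thus $F_0=\Psi$ and $F_h(0)=0$. For $h>0$, the substitution $t=x-hz$ gives
\begin{equation}\label{id}
\E\exp\Big[K\Big(\frac{x-X}{h}\Big)\langle w,(Y,1)\rangle\Big]=1+h^dF_h(w).
\end{equation}

\begin{lem}\label{one}{\bf (One observation)}\\
Under (A1) and (A2), the functions $F_h$ are finite and smooth. Their derivatives of any given order are bounded on each ball, uniformly in $h\geq0$. Moreover, $F_h\to\Psi$ pointwise as $h\to0$.
\end{lem}

The lemmas are established in Section 3.1. The large deviations follow in Section 3.2, the moderate deviations in Section 3.3, and the properties of $J$ in Section 3.4.

\subsection{Proof of Lemmas \ref{quot} and \ref{one}}

\subsubsection{Proof of Lemma \ref{quot}}

Let $\pi(b,t)=b/t$, a continuous map on the open set $\{t\neq0\}$ of $\R^q\times\R$. Let $\mathcal E$ consist of the coordinate vectors of $\R^{q+1}$ and their opposites.

\paragraph{Upper bound.}
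Let $V$ be closed and nonempty, and let $\alpha<\inf_VJ$. If $R_n\in V$, then $T_n$ belongs to
\[
\Gamma=\pi^{-1}(V)\cup(\R^q\times\{0\}).
\]
This set is closed, because its complement is $\pi^{-1}(\R^q\setminus V)$. We have $I>\alpha$ on $\pi^{-1}(V)$ by the definition of $J$. We also have $I>\alpha$ on $\R^q\times\{0\}$, since (C) gives $I(s,0)\geq I(\vec0,0)\geq\inf_VJ$. In other words, $\Gamma$ is covered by the open sets
\[
H_w=\{\zeta:\langle w,\zeta\rangle-\Lambda(w)>\alpha\},\qquad w\in\R^{q+1}.
\]
Those with $w\in\mathcal E$ already cover everything outside a compact box, so finitely many $H_w$ cover $\Gamma$. For each of them, Markov's inequality and \eqref{cum} give $\PP[T_n\in H_w]\leq e^{-\nu_n(\alpha+o(1))}$. Adding these bounds and letting $\alpha\uparrow\inf_VJ$ proves \eqref{up}.

\paragraph{Lower bound.}
Let $U$ be open, and let $\zeta\in\pi^{-1}(U)$ satisfy $I(\zeta)<\infty$. Take $\varepsilon>0$ so small that $\pi^{-1}(U)$ contains the ball of radius $\varepsilon$ about $\zeta$. The function
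\[
w\longmapsto\langle w,\zeta\rangle-\Lambda(w)-\varepsilon\sqrt{1+\|w\|^2}
\]
is at most $I(\zeta)-\varepsilon\|w\|$, so it attains its maximum at some point $w$. There,
\[
\zeta':=\nabla\Lambda(w)=\zeta-\frac{\varepsilon w}{\sqrt{1+\|w\|^2}} .
\]
Hence $\|\zeta'-\zeta\|<\varepsilon$ and $\langle w,\zeta'\rangle\leq\langle w,\zeta\rangle$, and $\zeta'$ lies in the open set
\[
W=\{\eta\in\pi^{-1}(U):\langle w,\eta\rangle-\Lambda(w)<I(\zeta)+\varepsilon\}.
\]
For large $n$, let $\Q_n$ be the probability with density $e^{\nu_n(\langle w,T_n\rangle-\Lambda_n(w))}$ with respect to $\PP$. For $e\in\mathcal E$ and $\delta,\tau>0$, Markov's inequality gives
\begin{multline*}
\limsup_{n\to\infty}\nu_n^{-1}\log\Q_n[\langle e,T_n-\zeta'\rangle\geq\delta]\\
\leq\Lambda(w+\tau e)-\Lambda(w)-\tau\langle e,\zeta'\rangle-\tau\delta .
\end{multline*}
The right side is negative for small $\tau$, since $\zeta'=\nabla\Lambda(w)$. Therefore $\Q_n[T_n\in W]\to1$. On $\{T_n\in W\}$, the density of $\Q_n$ is at most $e^{\nu_n(I(\zeta)+\varepsilon+o(1))}$, so
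\[
\PP[R_n\in U]\geq\PP[T_n\in W]\geq e^{-\nu_n(I(\zeta)+\varepsilon+o(1))}\,\Q_n[T_n\in W].
\]
Let $n\to\infty$ and then $\varepsilon\to0$. Since $\inf_{\pi^{-1}(U)}I=\inf_UJ^*$, optimizing over $\zeta$ proves \eqref{low}. $\blacksquare$

\subsubsection{Proof of Lemma \ref{one}}

For $c>0$ we have $e^{c\|y\|}\leq\sum_{j=1}^q(e^{cqy_j}+e^{-cqy_j})$. So, as noticed in \cite{MPT}, (A2) implies
\[
\sup_t\int e^{c\|y\|}f(t,y)\,dy<\infty .
\]
Let $w=(u,\theta)$ range over a ball. Since $K$ is bounded and $|e^b-1|\leq|b|e^{|b|}$, the function $e^{(\langle u,y\rangle+\theta)K(z)}-1$ and each of its derivatives in $w$ have a bound of the form $C|K(z)|e^{c\|y\|}$. The integral of this bound against $f(x-hz,y)\,dy\,dz$ is bounded uniformly in $h$. We may thus differentiate under the integral sign, which proves the first two assertions. Integrating in $y$ first, we get
\[
F_h(u,\theta)=\int_{\R^d}\Big[e^{\theta K(z)}M\big(x-hz,K(z)u\big)-M(x-hz,0)\Big]dz .
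\]
By the same bound, the bracket is dominated by $C'|K(z)|$. By (A2), it is continuous at $h=0$ for each $z$. Dominated convergence gives $F_h(w)\to F_0(w)$. $\blacksquare$

\subsection{Proof of Theorems \ref{t1} and \ref{t3}}

\subsubsection{Proof of Theorem \ref{t1}}

Take $T_n=(m_n(x),g_n(x))$ and $\nu_n=nh_n^d$. By independence, \eqref{id} and Lemma \ref{one},
\begin{equation}\label{nw}
\Lambda_n(w)=h_n^{-d}\log\big(1+h_n^dF_{h_n}(w)\big)\longrightarrow\Psi(w),
\end{equation}
and $\Psi$ is smooth. Lemma \ref{quot} gives the theorem. $\blacksquare$

\subsubsection{Proof of Theorem \ref{t3}}

Take $T_n=(\tilde m_n(x),\tilde g_n(x))$ and $\nu_n=nh_n^d$. By \eqref{rv}, $h_n\to0$ and $\nu_n\to\infty$. For $i\leq n$, put
\[
\rho_{n,i}=(h_n/h_i)^d,\qquad L_{n,i}(w)=\rho_{n,i}^{-1}F_{h_i}(\rho_{n,i}w),\qquad L_n=\frac1n\sum_{i=1}^nL_{n,i}.
\]
For $k\geq1$, the $k$th derivative of $L_{n,i}$ is $\rho_{n,i}^{k-1}(D^kF_{h_i})(\rho_{n,i}w)$. By (H) and Lemma \ref{one}, it is bounded on balls uniformly in $n$ and $i$. In particular, $L_{n,i}(w)=O(\|w\|)$ on balls. Independence and \eqref{id} now give, uniformly on each ball as $n\to\infty$,
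\begin{equation}\label{lin}
\Lambda_n(w)=\frac1{nh_n^d}\sum_{i=1}^n\log\big(1+h_n^dL_{n,i}(w)\big)=L_n(w)+O(h_n^d\|w\|^2).
\end{equation}
Fix $\sigma\in(0,1]$ and let $i=\lceil n\sigma\rceil$. Then $h_i\to0$ and $\rho_{n,i}\to\sigma^{ad}$ by \eqref{rv}. Since the $F_h$ are uniformly Lipschitz on balls and tend to $\Psi$, it follows that $L_{n,i}(w)\to\sigma^{-ad}\Psi(\sigma^{ad}w)$. By bounded convergence,
\[
L_n(w)=\int_0^1L_{n,\lceil n\sigma\rceil}(w)\,d\sigma\longrightarrow\Psi_{ad}(w).
\]
Finally, differentiation under the integral sign shows that $\Psi_\gamma$ is smooth, with
\begin{equation}\label{der}
D^k\Psi_\gamma(w)=\int_0^1\sigma^{(k-1)\gamma}(D^k\Psi)(\sigma^\gamma w)\,d\sigma\qquad(k\geq1).
\end{equation}
Lemma \ref{quot} gives the theorem. $\blacksquare$

\subsection{Proof of Theorems \ref{t2} and \ref{t4}}

We treat both estimators together, keeping $T_n=(A_n,B_n)$, $\nu_n$ and $\Lambda_n$ as in Section 3.2. The computations made there did not use (C), and $h_n\to0$ by (A4) and (A5) ii).

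For $r_n$, set $\gamma=0$, $h_{n,i}=h_n$ and $L_n=F_{h_n}$. For $\tilde r_n$, set $\gamma=ad$ and $h_{n,i}=h_i$, and keep $L_n$ as above. In both cases $L_n\to\Psi_\gamma$ pointwise, and $(L_n)$ is bounded in $C^3$ on the closed unit ball. By \eqref{nw} or \eqref{lin}, and Taylor's formula, we have on this ball
\begin{equation}\label{taylor}
\Lambda_n(w)=\langle w,\nabla L_n(0)\rangle+\tfrac12w^T\nabla^2L_n(0)w+O\big(\|w\|^3+h_n^d\|w\|^2\big).
\end{equation}

By the Arzel\`a-Ascoli theorem, $(L_n)$ is relatively compact in $C^2$ on the ball, and its only possible limit point is $\Psi_\gamma$. With \eqref{der}, this gives
\begin{equation}\label{hess}
\nabla^2L_n(0)\longrightarrow\nabla^2\Psi_\gamma(0)=\frac{\nabla^2\Psi(0)}{1+\gamma}.
\end{equation}

The gradient is handled by the usual bias expansion. By (A5) i), (A5) iii) and Taylor's formula,
\begin{align*}
\nabla L_n(0)&=\frac1n\sum_{i=1}^n\int K(z)\,(m,g)(x-h_{n,i}z)\,dz\\
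&=\big(m(x),g(x)\big)+O\Big(\frac1n\sum_{i=1}^nh_{n,i}^p\Big).
\end{align*}
For $r_n$, and for $\tilde r_n$ when $ap<1$, the error term is $O(h_n^p)$; see \eqref{rv}. For $\tilde r_n$ when $ap\geq1$, we have $h_i^p=O(i^{-1/2})$, so the error term is $O(n^{-1/2})$. Since $v_nh_n^p\to0$, and $v_n=o(\sqrt n)$ by (A4), in every case
\begin{equation}\label{grad}
\nabla L_n(0)=\big(m(x),g(x)\big)+o(1/v_n).
\end{equation}

We now apply Lemma \ref{quot}, with speed $\nu_n'=\nu_n/v_n^2$, to
\[
T_n'=\big(v_n(A_n-r(x)B_n),\,B_n\big).
\]
On $\{B_n\neq0\}$, the quotient of its two components is the rescaled error that appears in the theorem. Fix $(u,\theta)$ and put
\[
w_n=\big(u,\ \theta/v_n-\langle u,r(x)\rangle\big),\qquad w=\lim_{n\to\infty} w_n=\big(u,-\langle u,r(x)\rangle\big).
\]
Then $\langle(u,\theta),T_n'\rangle=v_n\langle w_n,T_n\rangle$ and $v_n\langle w_n,(m(x),g(x))\rangle=\theta g(x)$. Moreover,
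\[
w^T\nabla^2\Psi(0)w=\kappa\int\langle u,y-r(x)\rangle^2f(x,y)\,dy=\kappa g(x)\,u^T\Sigma_xu .
\]
Thus \eqref{taylor}, \eqref{hess} and \eqref{grad} yield
\[
\frac1{\nu_n'}\log\E\,e^{\nu_n'\langle(u,\theta),T_n'\rangle}=v_n^2\Lambda_n\Big(\frac{w_n}{v_n}\Big)
\longrightarrow\theta g(x)+\frac{\kappa g(x)}{2(1+\gamma)}\,u^T\Sigma_xu .
\]
This limit is finite and differentiable, and its transform \eqref{rates} is
\[
I(b,t)=\begin{cases}\dfrac{1+\gamma}{2\kappa g(x)}\,b^T\Sigma_x^{-1}b&\text{if }t=g(x),\\[2mm] +\infty&\text{otherwise.}\end{cases}
\]
Since $g(x)>0$, $I$ is infinite on $\R^q\times\{0\}$. So (C) holds, and
\[
J(s)=J^*(s)=I\big(sg(x),g(x)\big)=(1+\gamma)G(s).
\]
Both theorems follow from Lemma \ref{quot}. $\blacksquare$

\subsection{Proof of Proposition \ref{p1} and Corollary \ref{c1}}

These arguments are condensed from \cite{MPT}.

\subsubsection{Proof of Proposition \ref{p1}}

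As a supremum of affine functions, $I$ is convex and lower semicontinuous. Taking $w\in\mathcal E$ in \eqref{rates} shows that its level sets are bounded, hence compact. Consequently $J(s)$, which is the infimum of $I$ on the line $\{(st,t):t\in\R\}$, is attained.

If $\alpha<I(\vec0,0)$, the set $\{I\leq\alpha\}$ misses $\R^q\times\{0\}$ by (C). Then $\{J^*\leq\alpha\}=\{J\leq\alpha\}=\pi(\{I\leq\alpha\})$, and this set is compact. If $\alpha\geq I(\vec0,0)$, then $J\leq\alpha$ everywhere. This proves (i) and (ii).

For (iii), choose $t\neq0$ with $I(st,t)<\infty$. For $0<\beta<1$, convexity gives
\[
J^*(s)\leq I(\beta st,\beta t)\leq\beta I(st,t)+(1-\beta)I(\vec0,0).
\]
Letting $\beta\to0$, we get $J^*(s)\leq I(\vec0,0)$, that is, $J(s)=J^*(s)$. $\blacksquare$

\subsubsection{Proof of Corollary \ref{c1}}

Let $\Lambda=\Psi_\gamma$, with $\gamma=0$ or $\gamma=ad$. For all $s\in\R^q$ and $\theta<0$,
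\[
I(s,0)\geq-\Psi_\gamma(\vec0,\theta)=g(x)\int_0^1\int_{\R^d}\sigma^{-\gamma}\big(1-e^{\sigma^\gamma\theta K(z)}\big)\,dz\,d\sigma .
\]
By monotone convergence, the right side tends to $+\infty$ as $\theta\to-\infty$. So $I$ is infinite on $\R^q\times\{0\}$. Hence (C) holds and Proposition \ref{p1} (ii) applies. $\blacksquare$

\end{document}
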